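# Exact Robust Tensor Ring Completion without Dual Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust tensor ring completion separates a low-rank tensor from gross errors when only a random subset of the entries is seen. Huang, Liu and Zhu stated an exact recovery guarantee for this convex model. The known proofs of such guarantees build a dual certificate by the golfing scheme. We give a short direct proof, which bounds one random linear form and transfers the bound to the $\ell_1$ loss by symmetrization. It uses no certificate, iteration or sample splitting. It also saves a logarithm in the rank condition and allows the signs of the errors to be adversarial.

**Index Terms**—Robust tensor ring completion, robust principal component analysis, exact recovery, symmetrization

## I. INTRODUCTION

Measured data often have both missing entries and entries that are entirely wrong. Robust principal component analysis [1] treats such data as a low-rank matrix plus a sparse one. Given the entries of $M$ on a set $\Omega$, it solves

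$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1,\quad \text{s. t. } \mathcal P_\Omega(L+S)=\mathcal P_\Omega(M). \tag{1}$$

For a $\mu$-incoherent $n\times n$ matrix of rank $r$, [2] proves exact recovery from $O(\mu rn\ln^2 n)$ random entries, a constant fraction of which are corrupted. [3] obtains related guarantees. All three works construct a dual certificate by the golfing scheme of [4]. For uncorrupted data, [5] and [6] remove one logarithm under a weaker incoherence condition, again by constructing certificates.

For tensors, a common surrogate of the rank is a sum of nuclear norms of unfoldings. [7] analyzes robust recovery with Tucker unfoldings, and [8] studies completion with the circular unfoldings of the tensor ring (TR) decomposition. Huang, Liu and Zhu [9] introduce robust TR completion (RTRC) and state its recovery guarantee as their Theorem 1. Their proof lists the conditions on a certificate and leaves its construction to golfing. Their revised version refers to [7] and [8] for the proof.

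This paper reproves that guarantee by working directly with the objective. The contributions are as follows:

1) We prove a lower bound on the sampled $\ell_1$ loss that holds for all perturbations at once. Exact recovery follows by adding the subgradient inequality of the nuclear norm.

2) The resulting theorem has one logarithm in place of two, and it holds simultaneously for all values of the errors. We also make explicit the hypotheses on the weights and unfoldings that [9] leaves unstated, and show by examples that they cannot be dropped.

The closest inequality we know is in [10]. It bounds the $\ell_1$ mass that a matrix in the tangent space places on a random set. It is proved by generic chaining and is effective for ranks up to about $\sqrt n$. Our tools, symmetrization and contraction, are classical [11]. They give approximate recovery bounds for noisy matrix completion in [12] and [13], and certificate-free proofs for Gaussian-type measurements in [14]. The step that appears to be new is to measure the fluctuation by the $\ell_1$ norm of the perturbation plus the nuclear norm of its component normal to the tangent space. The objective absorbs both terms, so the recovery is exact.

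Section II fixes the notations. Section III states the recovery guarantee, and Section IV presents the three lemmas behind it. Section V gives two examples, and Section VI concludes. The appendices contain the proofs.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations about tensor ring unfoldings

Let $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$ be a fixed nonzero tensor, with $d\ge2$ and all $n_i\ge 2$. Its TR decomposition, of TR-rank $[r_1,\dots,r_d]^T$, is

$$x_{j_1\cdots j_d}=\operatorname{tr}\big(G^{(1)}_{j_1}\cdots G^{(d)}_{j_d}\big),\qquad G^{(i)}_{j}\in\mathbb R^{r_i\times r_{i+1}},$$

where mode indices are cyclic. Put $N=\prod_i n_i$ and $K=\lceil d/2\rceil$, and fix $l\in\{1,\dots,d-1\}$.

For $1\le i\le K$, the unfolding $X_{\{i\}}$ is the matrix whose rows are indexed by modes $i,\dots,i+l-1$ and whose columns are indexed by the other modes. Its rank is at most $\rho_i=r_ir_{i+l}$. Its larger and smaller dimensions are $\overline n_i$ and $\underline n_i$, so $\overline n_i\underline n_i=N$ and $\ln N\le 2\ln\overline n_i$.

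A single letter $a$ or $b$ denotes the position of an entry, and $e_a$ is the corresponding unit array. The inner product, the absolute value $|\cdot|$ and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ are entrywise, so unfolding does not affect them. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$.

Let $X_{\{i\}}=U_i\Sigma_iV_i^T$ be a compact singular value decomposition, and let $\mathcal E_i$ be the polar factor $U_iV_i^T$ folded into a tensor. The tangent space $T_i$ is defined by

$$\mathcal P_{T_i^\perp}(H)=(I-U_iU_i^T)H(I-V_iV_i^T).$$

We write

$$h_i(\mathcal H)=\|\mathcal P_{T_i^\perp}(H_{\{i\}})\|_*,\qquad \nu_i=\max_a\|\mathcal P_{T_i}(e_a)\|_F^2 .$$

### B. Preliminaries

Unfolding $i$ is called *$\mu$-incoherent* if $\|\mathcal E_i\|_\infty\le\sqrt{\mu\rho_i/N}$. This is one of the three incoherence conditions of [1] and [2], and we do not need the other two.

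If $u$ and $v$ are the squared norms of the row and the column of $U_iV_i^T$ through position $a$, then $\|\mathcal P_{T_i}(e_a)\|_F^2=u+v-uv$. This lies between $u$ and $u+v$. The squared row norms sum to the rank, which is at least one. Hence

$$1/\overline n_i\le\nu_i\le2\overline n_i\|\mathcal E_i\|_\infty^2 . \tag{2}$$

Let $W$ be the polar factor of $\mathcal P_{T_i^\perp}(H_{\{i\}})$. Then $\|U_iV_i^T+W\|_2\le1$, and pairing this matrix with $X_{\{i\}}+H_{\{i\}}$ gives the usual subgradient inequality

$$\|X_{\{i\}}+H_{\{i\}}\|_*\ge\|X_{\{i\}}\|_*+\langle\mathcal E_i,\mathcal H\rangle+h_i(\mathcal H). \tag{3}$$

We quote two general facts from probability.

*Bernstein's inequality* [15, Sec. 2.8]. If $y_j$ are independent and centered, $|y_j|\le\beta$ and $\sum_j\mathbb Ey_j^2\le\tau^2$, then for $t>0$,

$$\mathbb P\Big(\Big|\sum_jy_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\tau^2+2\beta t/3}\Big). \tag{4}$$

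*Norm of a random matrix* [16, Cor. 3.12 and Rem. 3.13, applied to the symmetric dilation]. Let $Z$ have larger dimension $\overline n$ and independent centered entries with $|Z_a|\le2$ and $\mathbb EZ_a^2\le\sigma^2$. There is a numerical constant $c_0>0$ such that for $t>0$,

$$\mathbb P\big(\|Z\|_2>5\sigma\sqrt{\overline n}+t\big)\le2\overline n\,e^{-c_0t^2}. \tag{5}$$

## III. SAMPLING FOR ROBUST TENSOR RING COMPLETION

Each position is observed independently with probability $p\in(0,1]$. Each observed position is corrupted independently with probability $\gamma$. Thus the observed set $\Omega$ splits into a clean set $\Gamma$ and a corrupted set $\Psi$. The data are $\mathcal P_\Omega(\mathcal X)+\mathcal S_0$, where $\mathcal S_0$ is any tensor supported in $\Psi$.

After its auxiliary variables are eliminated, the RTRC model of [9] reads

$$\min_{\mathcal L,\mathcal S}\ f(\mathcal L,\mathcal S)=\sum_{i=1}^Kw_i\|L_{\{i\}}\|_*+\lambda\|\mathcal S\|_1,\quad\text{s. t. }\mathcal P_\Omega(\mathcal L+\mathcal S)=\mathcal P_\Omega(\mathcal X)+\mathcal S_0 . \tag{6}$$

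Throughout, $\lambda_i=1/\sqrt{p\overline n_i}$. The choice in [9] is $\lambda=\sum_i\lambda_i$.

**Theorem 1** (Robust TR completion). *There are numerical constants $C_r,C_\gamma>0$ with the following property. Let $\lambda=\sum_{i=1}^K\lambda_i$ and $0<w\le w_i\le1$ for all $i$. Suppose that for one index $k$,*

$$\max_i\|\mathcal E_i\|_\infty\le\sqrt{\mu r_kr_{k+l}/N} \tag{7}$$

*and*

$$r_kr_{k+l}\le\frac{C_r\,w^2\,p\,\underline n_k}{\mu\lceil d/2\rceil^2\ln\overline n_k},\qquad\gamma\le C_\gamma w^2 . \tag{8}$$

*Then, with probability at least $1-N^{-4}$, the pair $(\mathcal X,\mathcal S_0)$ is the unique solution of (6) for every $\mathcal S_0$ supported in $\Psi$.*

Theorem 1 of [9] asserts recovery with probability $1-C\overline n_k^{-3}$ when

$$r_kr_{k+l}\le C_rp\,\underline n_k\,\mu^{-1}\big(\lceil d/2\rceil\ln\overline n_k\big)^{-2},\qquad\gamma\le C_\gamma.$$

For unit weights, the theorem above gives this with numerical constants and one logarithm to spare. Three points are left unspecified in [9], and we treat them as follows.

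1) *Incoherence.* The statement in [9] defines neither $\mu$ nor its "uniformly bounded model". In [8], that model serves to produce tensors with incoherent unfoldings. We assume the incoherence itself, so Theorem 1 applies conditionally to any incoherent draw from such a model. Our normalization is that of the matrix theorems [1], [2]. In the normalization of [8], our $\mu$ becomes $\mu^2$. The spare logarithm covers this change for the value $\mu=O(\sqrt{\ln\overline n_k})$ used in the revised version of [9].

2) *The index $k$.* If the unfoldings are $\mu$-incoherent, then (7) holds for the $k$ with the largest $r_kr_{k+l}$. The rank condition is needed for that $k$ only. For an arbitrary $k$ the claim is false (Section V-B).

3) *The weights.* They enter only through the factor $w^2$ in the constants. The factor $w^2$ in the bound on $\gamma$ is necessary (Section V-A).

We derive Theorem 1 from a statement in which any subset of the unfoldings may do the work. Put $\mathcal R=\sum_{i=1}^Kw_i\mathcal E_i$.

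**Theorem 2** (General weights). *There is a numerical constant $c\in(0,1)$ with the following property. Let $w_i\ge0$, let $J\subseteq\{1,\dots,K\}$ satisfy $\Lambda=\sum_{i\in J}w_i\lambda_i>0$, and let $\lambda=\kappa\Lambda$ with $\kappa\ge1$. Suppose that*

$$\kappa^2\gamma\le c,\qquad\kappa^2\nu_i\ln N\le cp\quad(i\in J),\qquad\|\mathcal R\|_\infty\le cp\Lambda . \tag{9}$$

*Then, with probability at least $1-N^{-4}$, every $\mathcal S_0$ supported in $\Psi$ and every feasible pair of (6) satisfy*

$$f(\mathcal L,\mathcal S)-f(\mathcal X,\mathcal S_0)\ge cp\Lambda\|\mathcal L-\mathcal X\|_1+\lambda\|\mathcal P_{\Omega^c}(\mathcal S)\|_1 . \tag{10}$$

*In particular, $(\mathcal X,\mathcal S_0)$ is the unique solution.*

The case $J=\{k\}$ makes precise the claim of [9] that a single unfolding is enough. The other unfoldings then enter only through $\|\mathcal R\|_\infty$, which is a mutual incoherence condition of the type used in [7]. The case $d=2$ is the matrix program (1).

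## IV. CERTIFICATE-FREE PROOF METHOD

When $\mathcal X$ is perturbed by $\mathcal H$, the $\ell_1$ norm of the sparse part in (6) increases by at least

$$D(\mathcal H)=\|\mathcal P_\Gamma(\mathcal H)\|_1-\|\mathcal P_\Psi(\mathcal H)\|_1 .$$

The task is to bound $D$ from below for all $\mathcal H$. In this section and Appendix B, we fix one unfolding, identify each tensor with that unfolding, and drop the index $i$.

### A. Bound for a linear form

We pair the tangent part of a random matrix with the $\ell_1$ norm, and its normal part with the nuclear norm. The two estimates involved are those of a single golfing step [1].

**Lemma 1.** *There is a numerical constant $B\ge1$ with the following property. Let $Z$ have independent centered entries with $|Z_a|\le2$ and $\mathbb EZ_a^2\le\sigma^2$, where $\sigma^2\ge\nu\ln N$. Then, with probability at least $1-N^{-5}$, every $H$ satisfies*

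$$\langle Z,H\rangle\le g(H):=B\sigma\Big(\sqrt{\nu\ln N}\,\|H\|_1+\sqrt{\overline n}\,h(H)\Big). \tag{11}$$

### B. Removal of absolute values

The function $D$ is linear in $|H|$ rather than in $H$. For symmetric coefficients, this change costs nothing. The next lemma is a version of the contraction principle [11, Thm. 4.12] for the absolute value, where the comparison holds for probabilities.

**Lemma 2.** *Let $Z$ have independent symmetric entries, each taking finitely many values. For any real function $g$,*

$$\mathbb P\big(\exists H:\langle Z,|H|\rangle>g(H)\big)\le\mathbb P\big(\exists H:\langle Z,H\rangle>g(H)\big).$$

### C. Bound for the sampled loss

Subtracting an independent copy of the sample makes the coefficients symmetric. Lemmas 1 and 2 then give the main inequality.

**Lemma 3.** *Let $0<\theta\le1/(16B)$, $\gamma\le\theta^2$ and $\nu\ln N\le\theta^2p$. Then, with probability at least $1-2N^{-5}$, every $H$ satisfies*

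$$D(H)\ge\frac{\theta p}{4}\|H\|_1-4B\theta\sqrt{p\overline n}\;h(H). \tag{12}$$

### D. Complexity of the proof

The golfing proof [2] also needs entrywise and spectral estimates like those in Lemma 1. In addition, it needs:

- an inexact duality lemma;
- a near-isometry of the sampling operator on $T$;
- a reduction from fixed signs to random signs;
- a splitting of the clean sample into about $\ln n$ batches;
- an iterative certificate, controlled in three norms.

Here Lemma 2 and one symmetrization replace all five steps.

The sharp bound (5) serves only to obtain the value of $\lambda_i$ prescribed in [9]. With the matrix Bernstein inequality in its place, the same argument proves Theorem 2 for $\lambda_i=(p\overline n_i\ln N)^{-1/2}$. Up to a constant, this is the choice in [2].

## V. EXAMPLES

### A. Dependence on the weights

Let all weights equal $w$, let $\lambda=\sum_i\lambda_i$, and let $\mathcal S_0$ be the indicator of $\Psi$. The $i$-th unfolding of $\mathcal S_0$ has nuclear norm at most $\sqrt{\underline n_i|\Psi|}=\lambda_i\sqrt{pN|\Psi|}$. The pair $(\mathcal X+\mathcal S_0,0)$ is feasible, and

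$$f(\mathcal X+\mathcal S_0,0)-f(\mathcal X,\mathcal S_0)\le\lambda\sqrt{|\Psi|}\Big(w\sqrt{pN}-\sqrt{|\Psi|}\Big).$$

The size of $\Psi$ is binomial with mean $\gamma pN$. If $\gamma\ge2w^2$, recovery therefore fails with probability tending to one as $\gamma pN\to\infty$. In particular, for $w_i=1/K$, no positive bound on $\gamma$ works for all $d$.

### B. Choice of the unfolding

Let $A$ be an $n\times n$ Hadamard matrix and set $x_{j_1j_2j_3j_4}=A_{j_1j_2}A_{j_3j_4}$. This tensor has TR-rank $[1,n,1,n]^T$. Take $l=2$, unit weights, $p=1/16$ and $\gamma=0$, so that $\lambda=8/n$.

The first unfolding has rank one, and the second is a Hadamard matrix of order $n^2$. Both are $1$-incoherent, and for large $n$ the rank condition of [9] holds with $k=1$. However, $f(\mathcal X,0)>n^3$, whereas the feasible pair $(0,\mathcal P_\Omega(\mathcal X))$ costs $8|\Omega|/n$, which concentrates at $n^3/2$. Hence the rank condition for an arbitrary single $k$ does not imply recovery.

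## VI. CONCLUSION

The exact recovery guarantee for robust TR completion follows from one uniform inequality for the sampled $\ell_1$ loss. That inequality needs only an entrywise estimate, a spectral estimate and symmetrization. The proof covers robust matrix completion as a special case, saves a logarithm, and places no assumption on the values of the errors.

## APPENDIX A
## PROOF OF THEOREMS 1 AND 2

**Proof of Theorem 2.** Let $(\mathcal L,\mathcal S)$ be feasible and put $\mathcal H=\mathcal L-\mathcal X$. Then $\mathcal S=-\mathcal H$ on $\Gamma$ and $\mathcal S=\mathcal S_0-\mathcal H$ on $\Psi$. By (3) and the triangle inequality,

$$f(\mathcal L,\mathcal S)-f(\mathcal X,\mathcal S_0)\ge\langle\mathcal R,\mathcal H\rangle+\sum_{i=1}^Kw_ih_i(\mathcal H)+\lambda D(\mathcal H)+\lambda\|\mathcal P_{\Omega^c}(\mathcal S)\|_1 . \tag{13}$$

Set $c=(16B)^{-2}$ and $\theta=1/(16B\kappa)$, so that $\theta^2=c/\kappa^2$. By (9), Lemma 3 applies to every $i\in J$. With probability at least $1-2KN^{-5}\ge1-N^{-4}$, it gives

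$$\kappa D(\mathcal H)\ge\frac{p}{64B}\|\mathcal H\|_1-\frac{h_i(\mathcal H)}{4\lambda_i}\qquad\text{for all }\mathcal H\text{ and all }i\in J .$$

This event depends only on $\Gamma$ and $\Psi$. Multiply by $w_i\lambda_i$ and sum over $J$. Since $1/(64B)\ge2c$ and $h_i\ge0$, we obtain

$$\lambda D(\mathcal H)+\sum_{i=1}^Kw_ih_i(\mathcal H)\ge2cp\Lambda\|\mathcal H\|_1 .$$

Also $\langle\mathcal R,\mathcal H\rangle\ge-cp\Lambda\|\mathcal H\|_1$ by (9). Substituting both bounds in (13) proves (10).

The right side of (10) vanishes only if $\mathcal L=\mathcal X$ and $\mathcal S$ is supported in $\Omega$. Feasibility then forces $\mathcal S=\mathcal S_0$. ∎

**Proof of Theorem 1.** We check (9) for $J=\{i:\overline n_i\le K^2\overline n_k\}$. This set contains $k$, and each $i\notin J$ has $\lambda_i<\lambda_k/K$. Thus $\lambda\le2\sum_{i\in J}\lambda_i$, and

$$1\le\kappa\le2/w,\qquad\Lambda\ge w\lambda_k .$$

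By (7) and (8), every $i$ satisfies

$$\|\mathcal E_i\|_\infty^2\le\frac{C_rw^2p}{K^2\,\overline n_k\ln\overline n_k}.$$

For $i\in J$, (2) now gives $\nu_i\le2C_rw^2p/\ln\overline n_k$, so $\kappa^2\nu_i\ln N\le16C_rp$. Since $\ln\overline n_k>1/2$ and $\sqrt{p/\overline n_k}=p\lambda_k$, we also have

$$\|\mathcal R\|_\infty\le K\max_i\|\mathcal E_i\|_\infty\le\sqrt{2C_r}\,wp\lambda_k\le\sqrt{2C_r}\,p\Lambda .$$

Finally, $\kappa^2\gamma\le4C_\gamma$. Hence (9) holds with $C_r=c^2/16$ and $C_\gamma=c/4$. ∎

## APPENDIX B
## PROOF OF LEMMAS 1–3

**Proof of Lemma 1.** For every $H$,

$$\langle Z,H\rangle=\langle\mathcal P_T(Z),H\rangle+\langle Z,\mathcal P_{T^\perp}(H)\rangle\le\|\mathcal P_T(Z)\|_\infty\|H\|_1+\|Z\|_2\,h(H).$$

Entry $a$ of $\mathcal P_T(Z)$ equals $\sum_bq_{ab}Z_b$, where

$$q_{ab}=\langle\mathcal P_T(e_a),e_b\rangle=\langle\mathcal P_T(e_a),\mathcal P_T(e_b)\rangle .$$

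The first expression gives $\sum_bq_{ab}^2\le\nu$, and the second gives $|q_{ab}|\le\nu$.

Let $B>5$ and apply (4) with $t=B\sigma\sqrt{\nu\ln N}\le B\sigma^2$. The denominator in the exponent is at most $2\sigma^2\nu+4\nu t/3\le4B\sigma^2\nu$. A union bound over $a$ yields

$$\mathbb P\big(\|\mathcal P_T(Z)\|_\infty>B\sigma\sqrt{\nu\ln N}\big)\le2N^{1-B/4}.$$

By (2), $\sigma^2\overline n\ge\ln N$. Hence (5) yields

$$\mathbb P\big(\|Z\|_2>B\sigma\sqrt{\overline n}\big)\le2N^{1-c_0(B-5)^2}.$$

For a large numerical $B$, the two probabilities sum to at most $N^{-5}$. ∎

**Proof of Lemma 2.** We replace $|H_a|$ by $H_a$ one position at a time, and show that no replacement decreases the probability.

At position $a$, condition on the other entries of $Z$ and on $|Z_a|=z$. Let $\varphi(H)$ be the current sum of the other terms minus $g(H)$. For the two equally likely signs of $Z_a$, the events before and after the replacement are

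$$F_\pm:\ \exists H,\ \varphi(H)\pm z|H_a|>0,\qquad\qquad F'_\pm:\ \exists H,\ \varphi(H)\pm zH_a>0 .$$

If $F_-$ holds, then both $F'_+$ and $F'_-$ hold. If $F_+$ holds, then at least one of them holds. Therefore

$$\mathbf 1_{F_+}+\mathbf 1_{F_-}\le\mathbf 1_{F'_+}+\mathbf 1_{F'_-},$$

and taking expectations completes the step. ∎

**Proof of Lemma 3.** Let $\xi_a$ equal $\theta$ on $\Gamma$, $-1$ on $\Psi$, and $0$ elsewhere. Then $D(H)\ge\langle\xi,|H|\rangle$. The $\xi_a$ are independent, and since $\gamma\le\theta^2$ and $\theta\le1/16$,

$$m:=\mathbb E\xi_a=p\big(\theta(1-\gamma)-\gamma\big)\ge\theta p/2,\qquad\mathbb E\xi_a^2\le2\theta^2p .$$

Let $\xi'$ be an independent copy of $\xi$, and define $g$ by (11) with $\sigma=2\theta\sqrt p$. Then $\sigma^2\ge\nu\ln N$. The variables $m-\xi'_a$ and $\xi'_a-\xi_a$ are centered, are bounded by $2$ in absolute value, and have variance at most $\sigma^2$.

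Consider the event

$$F:\quad\exists H,\ \sum_a(m-\xi_a)|H_a|>2g(H).$$

Fix a value of $\xi$ for which $F$ holds, together with a witness $H$. Apply Lemma 1 to the matrix with entries $(m-\xi'_a)\operatorname{sgn}(H_a)$. With probability at least $1/2$ over $\xi'$, it gives

$$\sum_a(m-\xi'_a)|H_a|\le g(H),$$

and subtraction then gives $\langle\xi'-\xi,|H|\rangle>g(H)$.

Now average over $\xi$. The entries of $\xi'-\xi$ are independent and symmetric, so Lemmas 2 and 1 give

$$\tfrac12\mathbb P(F)\le\mathbb P\big(\exists H:\langle\xi'-\xi,|H|\rangle>g(H)\big)\le\mathbb P\big(\exists H:\langle\xi'-\xi,H\rangle>g(H)\big)\le N^{-5}.$$

Outside $F$, every $H$ satisfies

$$D(H)\ge m\|H\|_1-2g(H)\ge\Big(\frac{\theta p}{2}-4B\theta\sqrt{p\nu\ln N}\Big)\|H\|_1-4B\theta\sqrt{p\overline n}\,h(H).$$

Since $4B\theta\sqrt{p\nu\ln N}\le4B\theta^2p\le\theta p/4$, this proves (12). ∎

## REFERENCES

[1] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?," *Journal of the ACM*, vol. 58, no. 3, art. 11, 2011.

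[2] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constructive Approximation*, vol. 37, pp. 73–99, 2013.

[3] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Transactions on Information Theory*, vol. 59, no. 7, pp. 4324–4337, 2013.

[4] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Transactions on Information Theory*, vol. 57, no. 3, pp. 1548–1566, 2011.

[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[6] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[7] B. Huang, C. Mu, D. Goldfarb, and J. Wright, "Provable low-rank tensor recovery," *Optimization Online*, no. 4252, 2014.

[8] H. Huang, J. Liu, Y. Liu, and C. Zhu, "Provable tensor ring completion," arXiv:1903.03315, 2019.

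[9] H. Huang, Y. Liu, and C. Zhu, "Robust tensor recovery using low-rank tensor ring," arXiv:1904.00435, 2019. Revised as "Robust low-rank tensor ring completion."

[10] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] S. Negahban and M. J. Wainwright, "Restricted strong convexity and weighted matrix completion: Optimal bounds with noise," *Journal of Machine Learning Research*, vol. 13, pp. 1665–1697, 2012.

[13] O. Klopp, K. Lounici, and A. B. Tsybakov, "Robust matrix completion," *Probability Theory and Related Fields*, vol. 169, pp. 523–564, 2017.

[14] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*. Birkhäuser, 2015.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

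[16] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Annals of Probability*, vol. 44, no. 4, pp. 2479–2506, 2016.
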